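# Poisson mean vector estimation with a parametric root regret

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the compound estimation of $n$ deterministic Poisson means in $[0,b]$, where $b\ge1$ is unknown. We construct an empirical Bayes estimator whose root mean squared error exceeds that of the best separable rule by at most $Cb/\sqrt n$, for every $n$ and $b$ and a universal constant $C$. This order is minimax for $1\le b\le\log n$. It follows from an oracle inequality for the total excess risk that involves $n$ only through the total risk of the oracle. For fixed $b$, the same estimator attains the minimax excess risk $(\log n/\log\log n)^2/n$. The estimator is the Bayes rule of a fitted prior, but the prior is not fitted by maximum likelihood. We prove that neither the nonparametric maximum likelihood plug-in rule nor Robbins' estimator attains the order $1/\sqrt n$, even for $b=1$.

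**MSC2020 subject classifications:** Primary 62C25; secondary 62C12, 62C20, 62G05.

**Keywords and phrases:** Compound decision problem, empirical Bayes, minimax rate, oracle inequality, Poisson distribution.

## 1. Introduction

This paper concerns the estimation of a vector $\boldsymbol\theta\in[0,b]^n$ from independent counts $X_i\sim Poisson(\theta_i)$. The benchmark is the best rule that is applied separately to each count. Empirical Bayes methods approximate it either through the marginal probabilities (f-modeling) or through a fitted prior (g-modeling); see [4]. Robbins' estimator [14] and its smoothed versions [2] are of the first type. The plug-in rule based on the nonparametric maximum likelihood estimator (NPMLE) is of the second.

Following the work of Jiang and Zhang [8] on Normal means, Park and Park [12] evaluated the NPMLE rule by its *root regret*, the difference between its root mean squared error and that of the benchmark. Their main theorem gives the order $\{(\log n)^3\vee b(\log n)^{5/2}\}/\sqrt n$ for $1\le b=o(\log n/\log\log n)$.

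Other work has concentrated on the excess risk with $b$ fixed. Polyanskiy and Wu [13] proved the lower bound $(\log n/\log\log n)^2/n$, and [7] showed that the constrained NPMLE attains it when the means are i.i.d. For deterministic means, Brick, Han, Martínez León and Shen [1] recently showed that Robbins' estimator and several minimizers of an unbiased risk estimate attain it. This implies a root regret of order $\log n/(\sqrt n\log\log n)$, the best bound we know of for fixed $b$. Parametric rates for a constrained NPMLE are obtained in [16], for i.i.d. means from a prior with a bounded number of atoms.

We show that the root regret needs no logarithmic factor. One estimator, which does not use $b$, has root regret $O(b/\sqrt n)$ for all $n$ and $b\ge1$. A matching lower bound holds for $1\le b\le\log n$, which covers the range considered in [12]. The estimator also attains the excess risk bound of [1], with $n$ replaced inside the logarithms by the total oracle risk. It is a g-modeling estimator with a new fitting criterion. Some change of criterion is necessary, because the NPMLE rule cannot attain the parametric order.

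Section 2 describes the problem, and Section 3 gives the estimator and the main results. Section 4 presents the lemmas behind the upper bound. Concluding remarks are in Section 5, and all proofs are in the Appendix.

## 2. Simultaneous Poisson mean vector estimation

Write $p(x|\theta)=e^{-\theta}\theta^x/x!$ and $p_G(x)=\int p(x|\theta)\,dG(\theta)$. The Bayes rule for a prior $G$ is
$$t_G^*(x)=(x+1)\,p_G(x+1)/p_G(x),$$
with the convention $t^*_{\delta_0}\equiv0$. Let $L_n(\widehat{\boldsymbol\theta},\boldsymbol\theta)=n^{-1}\sum_i(\widehat\theta_i-\theta_i)^2$, and let $G_n$ be the empirical distribution of the $\theta_i$. Among separable rules, the risk is minimized by $t^*_{G_n}$, and the minimum is the Bayes risk $R^*(G_n)$. The excess risk and the root regret are
$$r_{n,\boldsymbol\theta}(\widehat{\boldsymbol\theta})=EL_n(\widehat{\boldsymbol\theta},\boldsymbol\theta)-R^*(G_n),\qquad 
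\widetilde r_{n,\boldsymbol\theta}(\widehat{\boldsymbol\theta})=\sqrt{EL_n(\widehat{\boldsymbol\theta},\boldsymbol\theta)}-\sqrt{R^*(G_n)}.$$
All expectations are taken with $\boldsymbol\theta$ fixed. We call $S=nR^*(G_n)$ the total oracle risk.

A worst-case bound on $r_{n,\boldsymbol\theta}$ gives a bound on $\widetilde r_{n,\boldsymbol\theta}$ by taking square roots. By the lower bound of [13], this route cannot give the order $1/\sqrt n$. We need an estimator whose excess risk is small whenever $S$ is small. Inequalities of this kind are called first-order bounds in online learning [3].

Let $N(x)=\#\{i:X_i=x\}$. At the observed counts, Robbins' estimator is
$$\widehat t_0(x)=(x+1)N(x+1)/N(x).$$
For a function $g$ and a set $B$ of integers, let $\|g\|_B^2=\sum_{x\in B}N(x)g(x)^2$. We omit $B$ when the sum is over all $x$.

## 3. Main results

Put $Y(x)=N(x)+1$, and fix $A=20$, $\gamma=1/25$ and $d=50$. Let $m=\lfloor\sqrt x\rfloor$ for $x\ge16$, and $m=1$ for $x<16$. Steps 1–3 are carried out at each count $x$.

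**Step 1 (window and direction).** Let $u$ be the largest $v\in\{1,\dots,m\}$ such that
$$\max\{Y(x-v+1),\,Y(x+v-1)\}\le A\{Y(x)+v^\gamma\}.\tag{3.1}$$
The value $v=1$ always qualifies. Set $\sigma=1$ if $Y(x+u)>AY(x)$, and $\sigma=-1$ otherwise.

**Step 2 (fine estimate).** Let $\bar h=u\{uY(x)\}^{-\gamma}$ and $h=\lfloor\bar h/4\rfloor$. If $h\ge d$, let $Q$ be the least squares polynomial of degree at most $d$ fitted to $Y(z)$, $|z-x|\le h$. If $h<d$, let $Q=Y$. Define
$$\widehat t_1(x)=(x+1)\Big\{1+\frac{Q(x+1)-Q(x)}{Q(x)\vee1}\Big\},\qquad
\rho(x)=\frac{A^3(x+1)\{1+Y(x+1)/Y(x)\}}{u^{7/5}\,Y(x)^{2/5}}.$$

**Step 3 (coarse estimate).** For $x\ge16$, let $z_1<z_2$ be the two points $x+\sigma m$ and $x+2\sigma m$, and put
$$\widehat t_2(x)=\Big\{\frac{z_2!\,Y(z_2)}{z_1!\,Y(z_1)}\Big\}^{1/m}.$$
For $x<16$, put $\widehat t_2(x)=\widehat t_1(x)$. Let $\widehat t_3(x)$ be the point of $[\widehat t_1(x)-\rho(x),\widehat t_1(x)+\rho(x)]$ nearest to $\widehat t_2(x)$.

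**Step 4 (block correction).** For $j\ge0$, let $B_j=\{x:2^j\le x+1<2^{j+1}\}$, $\kappa_j=80\cdot2^j$ and
$$H_j=\{x\in B_j:\ N(x)\ge\kappa_j,\ \ N(x)(\widehat t_0(x)+1)\ge\kappa_j(x+1)\}.$$
If $H_j$ is nonempty, put
$$\omega_j^2=A^32^j\max_{x\in H_j}(\widehat t_0(x)+1)(\widehat t_0(x)+x+2).$$
On $H_j$, let $\widehat t_4$ be the $\|\cdot\|_{H_j}$-projection of $\widehat t_3$ onto the ball with center $\widehat t_0$ and radius $\omega_j$. Elsewhere let $\widehat t_4=\widehat t_3$.

**Step 5 (fitted prior).** Choose a finitely supported prior $\widehat G$ on $[0,\infty)$ for which $\|t^*_{\widehat G}-\widehat t_4\|$ is within $1$ of its infimum over all such priors. The estimator is $\widehat\theta_i=t^*_{\widehat G}(X_i)$.

**Remark 3.1.** Several ingredients are borrowed. Adding a constant to the frequencies is a form of the regularization in [8, 15, 6], and this additive form is written out in [1]. Smoothing Robbins' rule was proposed in [2]. Restricting a stable estimate to a neighborhood of a less biased one is the idea of limited translation [5] and of Lepski's method [9]. Fitting a Bayes rule under a quadratic criterion appears in [1].

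**Notations.** The letters $c,C,C_0,C_1$ denote positive universal constants, and $U\lesssim V$ means $U\le CV$. We write $\Delta g(x)=g(x+1)-g(x)$. An omitted argument is $x$.

**Theorem 3.1.** *Let $n\ge1$, $b\ge1$ and $\boldsymbol\theta\in[0,b]^n$. With $S=nR^*(G_n)$, put*
$$K=b+\frac{\log(e+S)}{\log\{2+b^{-1}\log(e+S)\}}.$$
*The estimator of Steps 1–5 satisfies*
$$n\,r_{n,\boldsymbol\theta}(\widehat{\boldsymbol\theta})\le C\min\big\{b^2+b\sqrt S,\ \ bK^2\big\}.\tag{3.2}$$
*Consequently,*
$$\widetilde r_{n,\boldsymbol\theta}(\widehat{\boldsymbol\theta})\le Cb/\sqrt n.\tag{3.3}$$

**Proof.** See Appendix. □

**Remark 3.2.** The bound (3.3) is smaller than that of [12, Theorem 3.1] by a factor of order at least $(\log n)^{5/2}$, and it does not restrict the growth of $b$. Since $S\le nb^2$, for fixed $b$ the second term in (3.2) gives an excess risk $O((\log n/\log\log n)^2/n)$. This is minimax by [13, Theorem 2 and Proposition 3]. The first term shows that $EL_n/R^*(G_n)\to1$ whenever $S/b^2\to\infty$.

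**Remark 3.3.** A permutation equivariant estimator assigns equal values to equal counts. Lemma 4.1 below therefore shows that its total risk is at least $S-10b^2$. Hence (3.3) also holds against the best equivariant estimator for the given $\boldsymbol\theta$. Liang and Han [10, Theorem 1.11] bounded this gap between the two oracles by $O(b^3\wedge(b\log n)^{3/2})$. The bound $10b^2$ has smaller order when $b\to\infty$ and $b=o(\log^3n)$.

The next two theorems show that (3.3) is optimal and that the standard estimators do not attain it.

**Theorem 3.2.** *For $n\ge3$ and $b\ge1$,*
$$\inf_{\widehat{\boldsymbol\theta}}\ \sup_{\boldsymbol\theta\in[0,b]^n}\widetilde r_{n,\boldsymbol\theta}(\widehat{\boldsymbol\theta})\ge c\,(b\wedge\log n)/\sqrt n.$$
*Thus the minimax root regret has exact order $b/\sqrt n$, uniformly over $1\le b\le\log n$.*

**Theorem 3.3.** *For every sufficiently large $n$ there is $a\in[1/4,1/2]$ such that, at $\boldsymbol\theta=(a,\dots,a)$, each of the following estimators has root regret at least $c\{\log n/(n\log\log n)\}^{1/2}$:*

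1. *the Bayes rule of the exact NPMLE over all priors on an interval containing $[\min_iX_i,\max_iX_i]$;*
2. *Robbins' estimator, either unclipped or clipped at a level at least $1$.*

**Proofs.** See Appendix. □

The proof of Theorem 3.1 has four parts.

1. Lemma 4.1 reduces the excess risk to the distance between the fitted and oracle rules, at a cost $O(b^2)$.
2. The fine estimate is accurate on the scale $\rho(x)$. Lemma 4.4 sums these errors without a logarithmic loss, provided that large frequencies are discounted.
3. At large frequencies, the coarse estimate is accurate unless the oracle rule varies nearby, and any such variation contributes to $S$. Interpolating between the two error bounds gives $b\sqrt S$.
4. Step 4 yields the bound $bK^2$ and preserves the first bound.

## 4. Proof of Theorem 3.1

Let $f=np_{G_n}=EN$, $t=t^*_{G_n}$ and $s(x)=\sum_i(\theta_i-t(x))^2p(x|\theta_i)$. Then $t$ is nondecreasing with values in $[0,b]$, and $\sum_xs(x)=S$. The posterior second moment at $x$ is $t(x)t(x+1)$, so
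$$s(x)=f(x)t(x)\Delta t(x)=(x+1)f(x+1)\Delta t(x).\tag{4.1}$$
Since $p(x+1|\theta)=\theta p(x|\theta)/(x+1)$ and the posterior mean minimizes the posterior squared error,
$$f(x+1)\le\frac{b\,f(x)}{x+1},\qquad s(x+1)\le\frac{b\,s(x)}{x+1}.\tag{4.2}$$
Put $\nu=f+1$, and define
$$T(x)=\frac{(x+1)\nu(x+1)}{\nu(x)}=t(x)+\frac{x+1-t(x)}{\nu(x)},\qquad M(x)=x+1+T(x).\tag{4.3}$$
The regularized rule $T$ is the posterior mean under $nG_n$ plus Lebesgue measure on $[0,\infty)$. It is nondecreasing and lies between $t(x)$ and $x+1$. The lemmas below are proved in the Appendix.

### 4.1. Relationship between the loss and the distance to the oracle

The first lemma compares $t$ with the best rule chosen after seeing both $\mathbf X$ and $\boldsymbol\theta$. An oracle of this type is used for distribution estimation in [11].

**Lemma 4.1.** *There is a random variable $\zeta_0\ge0$ with $E\zeta_0\le10b^2$ such that every data-dependent rule $\widehat t$ satisfies*
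$$-\zeta_0\le nL_n(\widehat t(\mathbf X),\boldsymbol\theta)-nL_n(t(\mathbf X),\boldsymbol\theta)\le2\|\widehat t-t\|^2+\zeta_0.$$

### 4.2. Fluctuations of the frequencies

Let $Z=\sqrt N-\sqrt f$ and $\delta=\gamma/4$. Note that $|\sqrt Y-\sqrt\nu|\le|Z|$. For each $x$, let $\xi=\xi_x$ be the smallest number at least $1$ such that
$$|Z(z)|\le\xi(1+|z-x|)^\delta\quad\text{for all integers }z\ge0,\tag{4.4}$$
and, if $x\ge16$, such that $|Z(x\pm m)|\le\xi$, $|Z(x\pm2m)|\le\xi$ and
$$\Big|\sum_{|j|\le k}(j/k)^i(N-f)(x+j)\Big|\le\xi k^\delta\Big\{\sum_{|j|\le k}\nu(x+j)\Big\}^{1/2}\quad(0\le i\le d,\ 1\le k\le m).\tag{4.5}$$

**Lemma 4.2.** *For every finite set $B$, $E\exp\{\frac14\sum_{z\in B}Z(z)^2\}\le e^{3|B|/2}$. For every $q\ge1$, $E\xi_x^q$ is bounded by a constant depending only on $q$.*

We write $U\preceq V$ when $U\le C\xi_x^CV$ for a universal $C$. If $U\ge0$ and $V$ is deterministic, this implies $EU\lesssim V$. At $z=x$ and $z=x+1$, and for $x\ge16$ also at $z=x\pm m$ and $z=x\pm2m$, we have
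$$Y(z)\preceq\nu(z),\qquad\nu(z)\preceq Y(z),\qquad|Y(z)-\nu(z)|\preceq\sqrt{\nu(z)}.\tag{4.6}$$

### 4.3. Properties of the regularized Bayes rule

Extend $\nu$ analytically to $\operatorname{Re}z>0$ by $\nu(z)=1+\sum_{i:\theta_i>0}e^{-\theta_i}\theta_i^z/\Gamma(z+1)$.

**Lemma 4.3.** *Let $x\ge16$. The function $\varphi(z)=\nu(z)e^{(z-x)^2/x}$ is log-convex on $[x-2m,x+2m]$, where $\nu\le\varphi\le e^4\nu$. For $0\le r\le m$ and complex $z$ with $|z-x|\le r$, we have $|\nu(z)|\lesssim\max\nu(x\pm r)$.*

Let $\ell(x)$ be the largest $v\in\{1,\dots,m\}$ with $\max\nu(x\pm(v-1))\le2\nu(x)$. Define the deterministic weights
$$W(x)=M(x)\,\ell(x)^{-2}\,\nu(x)^{-1/10}.$$

**Lemma 4.4.** *For every integer $J\ge b$,*
$$\sum_{x\le J}f\,(T-t)^2\lesssim J^2,\qquad\sum_{x\le J}W(x)\lesssim J.$$

### 4.4. Accuracy of the fine and coarse estimates

**Lemma 4.5.** *For every $x$, we have $\ell\preceq u$ and*
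$$|\widehat t_1-T|\preceq Mu^{-7/5}\nu^{-11/25},\qquad\rho\preceq Mu^{-7/5}\nu^{-2/5}\preceq\rho.$$
*If $h<d$, then also $|\widehat t_1-T|\preceq M\nu^{-1/2}$.*

**Lemma 4.6.** *There is a universal $C_1$ such that, if $x\ge16$ and $\nu(x)\ge C_1\xi^2u$, then*
$$N(\widehat t_2-T)^2\preceq x+\frac{\{S+M(x+b)\}^2}{M^2\nu}.$$

### 4.5. Large counts and the block correction

**Lemma 4.7.** *There is a universal $C_0\ge16$ with the following property. Put $x_0=\lceil C_0b\rceil$ and $D(x)=t(x)-t(x-2m)$. For $x>x_0$,*
$$N(\widehat t_3-t)^2\le2N\min\{D,2\rho\}^2+\zeta(x),$$
*where $\zeta(x)\ge0$, $\sum_{x>x_0}E\zeta(x)\lesssim b^2$, and*
$$E\big[N\min\{D,2\rho\}^2\big]\lesssim x\sqrt S\,(4b/x)^{x/8}.\tag{4.7}$$

**Lemma 4.8.** *There are random variables $\zeta'_j\ge0$ with $\sum_jE\zeta'_j\lesssim b^2$ such that*
$$\|\widehat t_4-t\|_{H_j}^2\le\min\big\{\|\widehat t_3-t\|_{H_j}^2,\ C2^jb(b+2^j)\big\}+\zeta'_j.$$

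## 5. Concluding remarks

For $1\le b\le\log n$, Theorems 3.1 and 3.2 determine the minimax root regret up to universal constants. For larger $b$, the upper bound remains valid but is not claimed to be sharp. Indeed, excess risk bounds of order $b^{3/2}/n$, up to logarithmic factors, are available for i.i.d. means [1]. Theorem 3.3 leaves open the exact order of the root regret of the NPMLE rule.

The constants in Steps 1–4 were chosen to keep the proofs short, and we make no claim about numerical performance. Those steps are explicit, and $\widehat t_4$ itself satisfies Theorem 3.1. Step 5 serves only to put the estimator in Bayes form, and we do not give an efficient algorithm for it.

## Appendix A: Proofs

### A.1. Proof of Theorem 3.1

Since $G_n$ is a competitor in Step 5, $\|t^*_{\widehat G}-t\|\le2\|\widehat t_4-t\|+1$. By Lemma 4.1, it suffices to bound $E\|\widehat t_4-t\|^2$ by the right side of (3.2). Projection onto an interval is a contraction, so for every real $y$,
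$$|\widehat t_3-y|\le\min\{|\widehat t_2-y|,2\rho\}+(|\widehat t_1-y|-\rho)_+.\tag{A.1}$$

*The first bound.* Let $x\le x_0$, so that $M\lesssim b$. Lemma 4.5 and $N\preceq\nu$ give
$$N\{(\widehat t_1-T)^2+\rho^2\}\preceq M^2u^{-14/5}\nu^{1/5}\preceq b\,\nu^{3/10}W.\tag{A.2}$$
By the same lemma, $|\widehat t_1-T|>\rho$ forces $\nu^{1/25}\preceq1$. Hence $N(|\widehat t_1-T|-\rho)_+^2\preceq bW$. We now distinguish three cases.

1. If $x<16$, then $\widehat t_3=\widehat t_1$ and $h<d$, so $N(\widehat t_3-T)^2\preceq b^2$.
2. If $x\ge16$ and $\nu<C_1\xi^2u$, then $N\rho^2\preceq M^2u^{-5/2}\nu^{-1/10}\preceq bW$.
3. Otherwise, use Lemma 4.6, (A.2) and $\min\{U,V\}\le U^{3/4}V^{1/4}$ to get
$$N\min\{|\widehat t_2-T|,2\rho\}^2\preceq x+\big(M^2u^{-14/5}\nu^{1/5}\big)^{3/4}\Big\{\frac{(S+b^2)^2}{M^2\nu}\Big\}^{1/4}\preceq x+(b+\sqrt S)W.$$

Apply (A.1) with $y=T$, take expectations and sum by Lemma 4.4. That lemma also gives $E\sum_{x\le x_0}N(T-t)^2\lesssim b^2$. Therefore
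$$E\sum_{x\le x_0}N(\widehat t_3-t)^2\lesssim b^2+b\sqrt S.$$
By Lemma 4.7, the counts $x>x_0$ contribute $O(b^2+\sqrt S)$. Lemma 4.8 now gives $E\|\widehat t_4-t\|^2\lesssim b^2+b\sqrt S$. This proves the first bound in (3.2). It also proves (3.3), because $S+C(b^2+b\sqrt S)\le(\sqrt S+C'b)^2$ for a universal $C'$.

*The second bound.* Let $x_1=\lceil CK\rceil\ge x_0$ with $C$ large, and let $y=b^{-1}\log(e+S)$. For $x\ge x_1$,
$$\frac{x}{4b}\ge\frac C4\Big\{1+\frac{y}{\log(2+y)}\Big\}\ge\sqrt{2+y},$$
and hence $(x/4b)^{x/8}\ge S$. The right side of (4.7) is then at most $x4^{-x/16}$. By Lemmas 4.7 and 4.8, the blocks lying beyond $x_1$ contribute $O(b^2)$.

The other blocks lie in $[0,2x_1]$. By Lemma 4.8, their subsets $H_j$ contribute $O(bK^2)$ in total. At an observed $x\in B_j\setminus H_j$, we have $\widehat t_4=\widehat t_3$ and
$$N(x)\le80(x+1)^2,\qquad\min\{N(x),N(x+1)\}\le80(x+1).$$
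If such an $x$ is at most $x_0$, then $\nu\preceq b^2$, and (A.2) gives $N(\widehat t_3-T)^2\preceq b^{8/5}W$. By Lemma 4.4, these points contribute $O(b^{13/5})$, which is $O(bK^2)$.

If $x>x_0$, then $f(x+1)\le f(x)$, so $y_x=f(x+1)/x$ satisfies $y_x\preceq1$. Since $D\le t\le b$,
$$ND^2\preceq(f+1)t^2\le b(x+1)f(x+1)+b^2\preceq bx^2\min\{y_x,1/y_x\}+b^2.$$
By (4.2), $y_{x+1}\le y_x/2$, so $\sum_x\min\{y_x,1/y_x\}\lesssim1$. Summing over $x\le2x_1$ and using Lemma 4.7 gives $O(bK^2+b^2K)=O(bK^2)$. □

### A.2. Proof of Lemma 4.1

Let $U(x)=\sum_i(\theta_i-t(x))I\{X_i=x\}$ and $\zeta_0=\sum_{x:N(x)>0}U(x)^2/N(x)$. The difference of the two total losses equals $\|\widehat t-t\|^2-2\sum_x(\widehat t-t)U$. The two inequalities follow from $2|(\widehat t-t)U|\le N(\widehat t-t)^2+U^2/N$.

Fix $x$ and put $v=t\Delta t$, so that $s=fv$. We have $EU=0$ and $EU^2\le s$. By the Cauchy–Schwarz inequality,
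$$U^2/N\le\sum_i(\theta_i-t(x))^2I\{X_i=x\}.\tag{A.3}$$
If $f\le2$, this gives $E(U^2/N)\le2v$.

If $f>2$, the event $N\ge f/4$ contributes at most $4v$. The frequency computed without the $i$th observation has mean at least $f/2$ and variance at most $f$. By Chebyshev's inequality, it is below $f/4$ with probability at most $16/f$. By (A.3) and independence, the event $N<f/4$ contributes at most $16v$. Thus
$$E\zeta_0\le20\sum_xt\Delta t\le10\sum_x\Delta(t^2)\le10b^2.\qquad\square$$

### A.3. Proof of Lemma 4.2

Independence of the $X_i$ and $1+y\le e^y$ give, for real $\lambda_z$,
$$E\exp\sum_{z\in B}\lambda_zN(z)\le\exp\sum_{z\in B}f(z)(e^{\lambda_z}-1).$$
Round each $Z(z)$ toward zero. For an attainable vector $(k_z)$ of rounded values, put $a_z=(\sqrt{f(z)}+k_z)^2$. This vector can occur only if $N(z)\ge a_z$ where $k_z>0$, and $N(z)\le a_z$ where $k_z<0$.

Apply Chernoff's bound with $\lambda_z=\log(a_z/f(z))$, taking $\lambda_z=0$ if $k_z=0$ and a limit if $a_z=0$. Since $a\log(a/f)-a+f\ge(\sqrt a-\sqrt f)^2$, the vector has probability at most $\exp(-\sum k_z^2)$. The first assertion follows from $Z(z)^2\le2k_z^2+2$ and $\sum_{k\in\mathbb Z}e^{-k^2/2}<e$.

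In particular, all moments of $Z(z)$ are uniformly bounded. By Bernstein's inequality, so are those of the sum in (4.5) divided by $\{\sum\nu(x+j)\}^{1/2}$, which is at least $1$. Bounding a maximum by a sum gives $E\xi^q\le C(q)\sum_{k\ge1}k^{-\delta q}<\infty$ for $q>1/\delta$. Lower moments follow by Jensen's inequality. □

### A.4. Proof of Lemma 4.3

The function $\Gamma(z+1)\nu(z)$ is a sum of log-convex functions. On $[x-2m,x+2m]\subset[x/2,\infty)$,
$$(\log\Gamma)''(z+1)=\sum_{j\ge1}(z+j)^{-2}\le1/z\le2/x.$$
This proves the first assertion. For $z=a+iy$ with $|z-x|\le r$, the product formula for $\Gamma$ gives
$$\frac{|\nu(z)|^2}{\nu(a)^2}\le\frac{\Gamma(a+1)^2}{|\Gamma(a+1+iy)|^2}=\prod_{j\ge1}\Big\{1+\frac{y^2}{(a+j)^2}\Big\}\le e^{y^2/a}\le e^2.$$
Finally, $\nu(a)\le\max\varphi(x\pm r)$ by log-convexity. □

### A.5. Proof of Lemma 4.4

For $\tau=t$ or $\tau=T$, the sequence $\tau(x)-x-1$ has supremum norm and total variation $O(J)$ on $[0,2J]$. Summation by parts shows that, for every $g$ with values in $[0,1]$,
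$$\Big|\sum_{x\le2J}\{\tau(x)-x-1\}\Delta g(x)\Big|\lesssim J.\tag{A.4}$$
For $\tau=t$ and $g=f/\nu$, the summand equals $f(T-t)^2/T$. Since $T\lesssim J$, the first bound follows.

Next take $\tau=T$ and $g=w^2$, where $w=\nu^{-1/20}$. The ratio
$$\frac{T-x-1}{M}=\frac{\nu(x+1)-\nu(x)}{\nu(x+1)+\nu(x)}$$
has the sign of $-\Delta w$, and its absolute value is at least $|\Delta w|/\{w(x)+w(x+1)\}$. So (A.4) gives
$$\sum_{x\le2J}M(\Delta w)^2\lesssim J.\tag{A.5}$$
Recall that $W=Mw^2/\ell^2$. If $T>2(x+1)$, then $\nu(x+1)>2\nu(x)$ and $W\lesssim M(\Delta w)^2$. If $T\le2(x+1)$ and $\ell=m$, then $W\lesssim1$.

In the remaining case, $x\ge16$, $M\lesssim x$, and $\nu(x\pm\ell)>2\nu(x)$ for one choice of sign. Then $w(x)\lesssim\sum_{|z-x|\le\ell}|\Delta w(z)|$, and so
$$\sqrt{W(x)}\lesssim\frac1\ell\sum_{|z-x|\le\ell}\sqrt{M(z)}\,|\Delta w(z)|.$$
The right side is bounded by a multiple of the Hardy–Littlewood maximal function of $\sqrt M|\Delta w|I_{[0,2J]}$. The maximal operator is bounded on $\ell^2(\mathbb Z)$, so (A.5) completes the proof. □

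### A.6. Proof of Lemma 4.5

By (4.4),
$$Y(x\pm(\ell-1))\le4\nu(x)+2\xi^2\ell^{2\delta}\le8Y(x)+10\xi^2\ell^{2\delta}.$$
If $\ell^\delta\ge\xi$, then $v=\ell$ satisfies (3.1), so $u\ge\ell$. Otherwise $\ell\le\xi^{1/\delta}$. In both cases $\ell\preceq u$.

The bounds on $\rho$ follow from (4.6). Since $u^\gamma\bar h^{-3/2}=u^{-7/5}Y^{3/50}$, it remains to prove
$$|\widehat t_1-T|\preceq Mu^\gamma\bar h^{-3/2}\nu^{-1/2}.\tag{A.6}$$

If $h<d$, then $\widehat t_1=(x+1)Y(x+1)/Y(x)$, and (4.6) gives
$$|\widehat t_1-T|\preceq\frac{(x+1)\sqrt{\nu(x+1)}+T\sqrt{\nu(x)}}{\nu(x)}\lesssim M\nu^{-1/2}.$$
As $\bar h<4d$, this implies (A.6).

Suppose $h\ge d$. By (3.1), (4.4) and Lemma 4.3, $|\nu(z)|\preceq u^\gamma Y(x)$ on the disc $|z-x|\le u-1$. Let $\Pi$ be the Taylor polynomial of $\nu$ at $x$ of degree $d$. We have $h/(u-1)\le(uY)^{-\gamma}/2$ and $\gamma d=2$. Cauchy's estimates therefore give
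$$\max_{|z-x|\le h}|\nu(z)-\Pi(z)|\preceq u^{\gamma-2},\qquad|\Delta\nu(x)|\preceq u^{\gamma-1}\nu\le\nu/h.$$

The polynomial $Q-\Pi$ is the least squares fit to $(N-f)+(\nu-\Pi)$. For $h\ge d$, the Gram matrices $\big(h^{-1}\sum_{|j|\le h}(j/h)^{i+l}\big)_{0\le i,l\le d}$ are positive definite and converge to a positive definite limit. Their inverses are thus uniformly bounded. By (4.5), every coefficient of $Q-\Pi$ in powers of $(z-x)/h$ is, in absolute value,
$$\preceq h^{\delta-1}(hu^\gamma\nu)^{1/2}+u^{\gamma-2}\lesssim\varepsilon:=u^\gamma(\nu/h)^{1/2}.$$
Hence $|Q(x)-\nu(x)|\preceq\varepsilon$ and $|\Delta Q(x)-\Delta\nu(x)|\preceq\varepsilon/h$.

Moreover $\varepsilon\preceq\nu^{13/25}$. Thus either $Q(x)\ge\nu/2$ or $\nu\preceq1$, and in both cases $\nu\preceq Q(x)\vee1$. Since $T=(x+1)(1+\Delta\nu/\nu)$ and $\nu\ge1$,
$$|\widehat t_1-T|\le(x+1)\frac{|\Delta Q-\Delta\nu|+|Q-\nu|\,|\Delta\nu|/\nu}{Q\vee1}\preceq\frac{(x+1)\varepsilon}{h\nu}.$$
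This is (A.6). □

### A.7. Proof of Lemma 4.6

We first record a bound that holds for all $x\ge16$. Let $\tau$ be the geometric mean of $T(z_1),\dots,T(z_2-1)$, and let $\nu_*=\nu(z_1)\wedge\nu(z_2)$. Replacing $Y$ by $\nu$ in the definition of $\widehat t_2$ gives $\tau$. By (4.6), $\widehat t_2\preceq\tau$ and $|\log(Y/\nu)(z_i)|\preceq\nu_*^{-1/2}$. Hence
$$|\widehat t_2-\tau|\preceq\tau/(m\sqrt{\nu_*}).\tag{A.7}$$

Now assume $\nu(x)\ge C_1\xi^2u$ with $C_1\ge200$. Then $|\sqrt{Y(z)}-\sqrt{\nu(z)}|\le\sqrt{\nu(x)}/10$ for $|z-x|\le u$. It follows from (3.1) that $\nu(x\pm(u-1))\lesssim\nu(x)$. For either sign, $Y(x\pm u)>AY(x)$ implies $\nu(x\pm u)\ge\nu(x)$, while the opposite inequality implies $\nu(x\pm u)\lesssim\nu(x)$.

Let $\mathcal I$ be the set of integers between $x$ and $x+2\sigma m$, endpoints included. We claim that
$$\nu(z)\ge c\,\nu(x)\qquad(z\in\mathcal I),\tag{A.8}$$
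with $c$ independent of $C_1$. We use the log-convex function $\varphi$ of Lemma 4.3.

- If $\sigma=1$, then $\varphi(x+u)\ge\varphi(x)$, which gives (A.8) for $z\ge x+u$. For $0\le j<u$, we have $\varphi(x+j)\ge\varphi(x)^2/\varphi(x-j)\gtrsim\varphi(x)$.
- If $\sigma=-1$, then $\varphi\lesssim\varphi(x)$ on $[x,x+u]$. The inequality $\varphi(x)^3\le\varphi(x-j)\varphi(x+j/2)^2$ gives (A.8) for $z\ge x-2u$. If $u<m$, then $v=u+1$ violates (3.1), and the violation must be on the left. So $\varphi(x-u)\ge\varphi(x)$, which gives (A.8) for $z\le x-u$.

Take $C_1\ge2/c$, so that $f\ge\nu/2$ on $\mathcal I$. When $\sigma=-1$, we also have $\nu(x+1)\lesssim\nu(x)$ and hence $M\lesssim x$.

For $z,z+1\in\mathcal I$, (A.8) gives $(z+1)f(z+1)\gtrsim x\nu(x)$. If $\sigma=1$, we also have $(z+1)f(z+1)=t(z)f(z)\gtrsim t(x)\nu(x)$. Since $M\lesssim x+t(x)$, for either direction we obtain $(z+1)f(z+1)\gtrsim M(x)\nu(x)$. By (4.1) and (4.3),
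$$V:=\max_{z\in\mathcal I}|T(z)-T(x)|\lesssim\frac{S}{M\nu}+\frac{x+b}{\nu}.$$
In particular $|\tau-T(x)|\le V$.

Next, $T(x)\lesssim x\sqrt{\nu_*/\nu(x)}$. This follows from (A.8) if $\sigma=-1$ or $T(x)\le x+1$. Otherwise, log-convexity gives $\varphi(x+j)/\varphi(x)\ge\{T(x)/(x+1)\}^2$ for $2\le j\le2m$, with the same conclusion. Thus (A.7) yields $|\widehat t_2-T|\preceq V+\sqrt{x/\nu}$. Square this and multiply by $N\preceq\nu$. □

### A.8. Proof of Lemma 4.7

Put $\lambda=x/b\ge C_0$. We take $C_0$ large, and no implied constant in this proof depends on it. We have $M\le2(x+1)$, so Lemma 4.5 gives $|\widehat t_3-t|\preceq x$. By (4.2),
$$f(x-j)\ge(\lambda/2)^jf(x)\quad(0\le j\le2m),\qquad\sum_{z>x}f(z)\le2f(x)/\lambda.\tag{A.9}$$
Let $\mathcal E=\{\sigma=-1,\ |\widehat t_1-t|\le\rho\}$.

*On $\mathcal E$.* For $z_1\le z\le z_2$, we have $\nu(z)\ge1+2^mf(x)$, $T(z)\le x$ and $|T(z)-t(z)|\le x/\nu(z)$. By (A.7),
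$$(|\widehat t_2-t|-D)_+\preceq x(1+2^mf)^{-1/2}.$$
Since $(EN^2)^{1/2}\le f+\sqrt f$, the square of this remainder times $N$ has expectation $O(x^22^{-m/2})$, which is summable. In view of (A.1), the first assertion will follow from
$$\sum_{x>x_0}E\big[N\xi^Cx^2I_{\mathcal E^c}\big]\lesssim b^2.\tag{A.10}$$

*Counts with $f(x)\ge\sqrt\lambda$.* Suppose $\xi\le\sqrt f/10$. Then $f/2\le Y(x)\le2f$. For $2\le v\le m$, (4.4) and (A.9) give
$$\sqrt{Y(x-v+1)}\ge\{(\lambda/2)^{(v-1)/2}-v^\delta/10\}\sqrt{f(x)}.$$
For large $C_0$ this violates (3.1), so $u=1$. Also $Y(x+1)\le2f(x)\le AY(x)$, so $\sigma=-1$.

By Lemma 4.5 and (4.3), $|\widehat t_1-t|\preceq x\nu^{-11/25}$ and $x\nu^{-2/5}\preceq\rho$. Thus, whether or not $\xi\le\sqrt f/10$, the event $\mathcal E^c$ forces $\nu\preceq1$. The term in (A.10) is therefore $O(x^2f^{-5})=O(b^2/f)$. Since $f\ge1$ at these counts and $f(x+1)\le f(x)/2$, they contribute $O(b^2)$.

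*Counts with $f(x)<\sqrt\lambda$.* We claim that $P(N(x)\ge1,\ \mathcal E^c)\lesssim\lambda^{-10}$. This is clear if $f(x)\le\lambda^{-10}$, so assume otherwise. By (A.9), a union bound over sets of 20 observations, and Lemma 4.2, the event
$$\sum_{z>x}N(z)<20,\qquad\xi^2\le\sqrt\lambda$$
fails with probability $O(\lambda^{-10})$. On this event, $Y(x)\le6\sqrt\lambda$. If some $v>20$ satisfied (3.1), then (4.4) and (A.9) would give
$$(\lambda/2)^{v-1}\lambda^{-10}\le\nu(x-v+1)\lesssim v\sqrt\lambda,$$
which is impossible for large $C_0$. Hence $u\le20$ and $h<d$.

Since $Y(z)\le20$ for $z>x$, we have $\sigma=-1$ and $0\le\widehat t_1\le20(x+1)/Y(x)$. Also $\rho\ge20(x+1)Y(x)^{-2/5}$, which is at least $\max\{\widehat t_1,b\}$. Both $\widehat t_1$ and $t$ thus lie in $[0,\rho]$, so $\mathcal E$ holds. This proves the claim.

Hölder's inequality with exponents $2,4,4$ now bounds the term in (A.10) by a multiple of
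$$x^2(f+f^2)^{1/2}\lambda^{-5/2}\lesssim b^2(f/\sqrt\lambda)^{1/2}.$$
The ratios $f/\sqrt\lambda$ are below $1$ and decrease geometrically in $x$. This proves (A.10).

*Proof of (4.7).* We may assume $f(x)>0$. Let $S_x=\sum_{z\ge x/2}s(z)$. By (4.1), $D\le2S_x/(xf)$, and by Lemma 4.5, $E(N\rho^2)\lesssim x^2\nu^{1/5}$. If $f\ge1$, the left side of (4.7) is at most a multiple of
$$\min\Big\{x^2f^{1/5},\frac{S_x^2}{x^2f}\Big\}\le(x^2f^{1/5})^{3/4}\Big(\frac{S_x^2}{x^2f}\Big)^{1/4}\le x\sqrt{S_x}.$$
If $f<1$, it is at most $fD^2\le b^{3/2}(fD)^{1/2}\lesssim x\sqrt{S_x}$. Finally, iterating (4.2) from $\lfloor x/4\rfloor$ gives $S_x\le2S(4b/x)^{x/4}$. □

### A.9. Proof of Lemma 4.8

Let $\chi_j$ be the sum of $Z(z)^2$ over $B_j\cup\{2^{j+1}-1\}$. By Lemma 4.2, $P(\chi_j>20\cdot2^j)\le e^{-2^j}$, and $\eta=\chi_j/2^j$ has uniformly bounded moments. For $x\in H_j$,
$$\sqrt N\big(\sqrt{\widehat t_0}-\sqrt t\big)=\sqrt{x+1}\,Z(x+1)-\sqrt t\,Z(x).\tag{A.11}$$
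By the Cauchy–Schwarz inequality,
$$N(\widehat t_0-t)^2\le\big(\sqrt{\widehat t_0}+\sqrt t\big)^2(x+1+t)\{Z(x)^2+Z(x+1)^2\}.\tag{A.12}$$

Suppose $\eta\le20$, that is, $\chi_j\le\kappa_j/4$. The definition of $H_j$ and (A.11) give
$$\big|\sqrt{\widehat t_0}-\sqrt t\big|\le\tfrac12\big(\sqrt{\widehat t_0+1}+\sqrt t\big).$$
Hence $t\le9(\widehat t_0+1)$ and $\sqrt{\widehat t_0}\le3\sqrt t+1$. Summing (A.12) gives
$$\|\widehat t_0-t\|_{H_j}^2\le288\chi_j\max_{H_j}(\widehat t_0+1)(\widehat t_0+x+2)\le\omega_j^2\lesssim2^jb(b+2^j).$$
So $t$ lies in the ball of Step 4, and $\|\widehat t_4-t\|_{H_j}\le\min\{\|\widehat t_3-t\|_{H_j},2\omega_j\}$.

In general, (A.11) and $N\ge2^j$ give $\widehat t_0\lesssim(1+\eta)(b+2^j)$ on $H_j$. By (A.12),
$$\|\widehat t_4-t\|_{H_j}^2\le2\|\widehat t_0-t\|_{H_j}^2+2\omega_j^2\le C(1+\eta)^22^j(b+2^j)^2.$$
Let $\zeta'_j$ be the right side times $I\{\eta>20\}$. Then $E\zeta'_j\lesssim2^j(b+2^j)^2e^{-2^{j-1}}$, and the sum over $j$ is $O(b^2)$. □

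### A.10. Proof of Theorem 3.2

Put $\beta=b\wedge\log n$. Consider first the constant vectors with entries $1/2$ and $1/2+1/(2\sqrt n)$. Both have $S=0$, and their squared distance is $1/4$. The chi-square divergence between the corresponding laws is $e^{1/2}-1$. Le Cam's two-point inequality gives a root regret of at least $c/\sqrt n$. It therefore suffices to treat large $\beta$, and the limits below are as $\beta\to\infty$, uniformly in $n\ge e^\beta$.

Suppose an estimator has root regret at most $\Lambda/\sqrt n$ on $[0,b]^n$. By Jensen's inequality, averaging over permutations preserves this property. We may thus assume that $\widehat\theta_i$ is a function of $X_i$ and the frequencies $N$. Let $U$ be its value at the count $1$.

Put $q=\lceil e^\beta/(20\beta)\rceil\le n/2$, $a=1/(n-q+1)$ and $\pi=(1+\beta)e^{-\beta}$. We compare two vectors.

- The vector $\boldsymbol\theta^{(0)}$ has $q$ entries equal to $\beta$, and the rest are $0$. Let $F_0$ be the event that one of the $q$ large entries produces the count $1$ and the others produce counts at least $2$.
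- The vector $\boldsymbol\theta^{(1)}$ has $q-1$ entries equal to $\beta$, and the rest are $a$. Let $F_1$ be the event that the large entries all produce counts at least $2$ and the remaining counts sum to $1$.

The probabilities of these events under the respective vectors are
$$P_0=q\beta e^{-\beta}(1-\pi)^{q-1}\to e^{-1/20}/20,\qquad P_1=e^{-1}(1-\pi)^{q-1}\to e^{-21/20}.$$
On either event, the sample consists of $n-q$ zeros, a single one, and $q-1$ independent $Poisson(\beta)$ counts conditioned to be at least $2$. So $U$ has the same conditional law in both cases. Write $E'$ for expectation under this law.

The rules $\beta I\{x\ge1\}$ and $\beta I\{x\ge2\}$ bound the two total oracle risks by
$$S^{(0)}\le q\beta^2e^{-\beta}=O(\beta),\qquad S^{(1)}\le(q-1)\pi\beta^2+a(1+\beta^2/2)=\{1/20+o(1)\}\beta^2.$$
The total risks of the estimator are at least $P_0E'(U-\beta)^2$ and $P_1E'(U-a)^2$. By Minkowski's inequality,
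$$\beta-a\le\frac{\sqrt{S^{(0)}}+\Lambda}{\sqrt{P_0}}+\frac{\sqrt{S^{(1)}}+\Lambda}{\sqrt{P_1}}.$$
Since $(e^{21/20}/20)^{1/2}<0.4$, this gives $\Lambda\ge c\beta$ for large $\beta$. □

### A.11. Proof of Theorem 3.3

Let $k$ be the largest integer with $np(k|1/2)\ge1/20$, so that $k\sim\log n/\log\log n$. Then $np(k|1/2)<(k+1)/10$, and hence $np(k|1/4)<1/20$ for large $n$. Choose $a\in[1/4,1/2]$ with $f(k)=np(k|a)=1/20$. We have $S=0$ and $f(k-j)\ge(k/2)^j/20$ for $1\le j\le k$. By Chebyshev's inequality, the event
$$F=\Big\{\max_iX_i=k,\ \ \Big|\frac{N(k-j)}{f(k-j)}-1\Big|\le8^{-j}\text{ for }1\le j\le k\Big\}$$
has probability at least $1-e^{-1/20}-o(1)$. It suffices to show that the total loss on $F$ is at least $ck$.

For Robbins' estimator, $\widehat t_0(k-1)\ge k/N(k-1)\ge17a$ on $F$. After clipping, the value is still at least $2a$. The loss is thus at least $N(k-1)a^2\gtrsim k$.

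Let $G$ be the NPMLE, and suppose that $F$ occurs and the total loss is at most $\varepsilon k$. Put $\epsilon(x)=|t_G^*(x)/a-1|$. For a small universal $\varepsilon$,
$$\epsilon(k-j)\le4\sqrt{2\varepsilon k/f(k-j)}\le\tfrac12(k/2)^{-(j-1)/2}\qquad(1\le j\le k).\tag{A.13}$$
The ratio $w=np_G/f$ satisfies $w(x+1)/w(x)=t_G^*(x)/a$. Since $\sum_{x>z}f(x)\le f(z)$,
$$n\ge\sum_{x\le k}f(x)w(x)\ge w(0)\Big\{n-1-\sum_{z<k}\epsilon(z)f(z)\Big\}\ge w(0)\{n-Ck^{3/2}\sqrt n\}.$$
As $8^k=n^{o(1)}$, this gives $w(0)\le1+o(8^{-k})$. Multiplying the successive ratios and using (A.13), we obtain, for large $n$,
$$w(k-j)\le1+8^{-j}\quad(1\le j\le k),\qquad w(k)\le2.$$
Therefore $N/(np_G)$ is at least $1-2\cdot8^{-j}$ at $k-j$, and at least $10$ at $k$. Also $p(k\mp j|k/2)\le2^{\pm j}p(k|k/2)$. Hence
$$\sum_{x\le k}\frac{N(x)p(x|k/2)}{np_G(x)}-1\ge p(k|k/2)\Big\{9-2\sum_{j\ge1}4^{-j}-\sum_{j\ge1}2^{-j}\Big\}>0.$$
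The left side is the derivative of the average log-likelihood at $G$ in the direction of $\delta_{k/2}$. This direction is feasible because $\min_iX_i=0$ and $\max_iX_i=k$ on $F$. This contradicts the optimality of $G$. □
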